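# A Strict Hierarchy of Integer-Weighted MaxSAT Proof Systems between ResS and ResSV

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larrosa and Rollon proved that MaxSAT resolution with split (**ResS**) becomes exponentially stronger when a virtual rule allows temporary negative weights (**ResSV**). We strengthen this separation to an infinite strict hierarchy. Weights are integers, and the *debt* of a proof is the largest total negative weight that it holds at any time, so **ResS** is the case of debt 0. For every $w\ge1$ we give soft formulas, with unit weights and optimum 1, that have polynomial length refutations of debt $w$ but need exponential length with debt $w-1$. Hard formulas, on which **ResSV** is equivalent to circular resolution, behave differently. There every constant debt is polynomially equivalent to resolution, while for an explicit family of size $n^{O(1)}$ the debt needed at polynomial length is $2^n$ up to polynomial factors.

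## 1. Introduction

A MaxSAT proof certifies a lower bound on the cost of a weighted CNF formula. It rewrites the formula by cost-preserving steps until the bound appears as the weight of the empty clause. The number of steps depends heavily on the available rules.

Larrosa and Rollon [13] compared **ResS**, which has resolution and split, with **ResSV**, which also has the virtual rule. This rule lets a proof borrow a clause and records the loan as a negative weight, to be cancelled before the end. They proved that **ResSV** is exponentially stronger than **ResS**. They also proved that on hard formulas it is equivalent to circular resolution, and hence to Sherali–Adams [1].

Their short refutations of the pigeonhole formulas with $m$ holes borrow $\Theta(m^2)$ units of weight. Our aim is to find out how the power of the rule depends on the amount borrowed. Let $\mathbf{ResSV}_w$ allow at most $w$ units of negative weight at any one time. As in [13], finite weights are integers. We prove three results.

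1. **Every unit gives an exponential speed-up on soft formulas** (Theorem 1). For large $n$ and every $1\le w\le n$, there is a unit-weight formula of size $n^{O(1)}$ with a polynomial length $\mathbf{ResSV}_w$ refutation that needs length $2^n/n^{O(1)}$ in $\mathbf{ResSV}_{w-1}$. In particular, borrowing one empty clause of weight 1, once, already separates **ResSV** from **ResS**.
2. **Constant debt gives at most a polynomial speed-up on hard formulas** (Theorem 2).
3. **Capturing circular proofs takes exponential debt** (Theorem 3). There are hard formulas with polynomial length **ResSV** refutations such that every refutation of length $S$ and debt $W$ has $S(W+1)\ge 2^n/n^{O(1)}$.

For fixed $w$, the formulas of the first result are easy both for resolution and for SubCubeSums. These are the two systems from which lower bounds for **ResS** are usually inherited [7, 8, 13], so a different method is needed. Figure 1 collects the results.

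$$
\begin{array}{ll}
\text{soft:}&\mathbf{ResSV}\longrightarrow\cdots\xrightarrow{\mathit{PATH}_3}\mathbf{ResSV}_2\xrightarrow{\mathit{PATH}_2}\mathbf{ResSV}_1\xrightarrow{\mathit{PATH}_1}\mathbf{ResS}\\[6pt]
\text{hard:}&\mathbf{Circular}\longleftrightarrow\mathbf{ResSV}\xrightarrow{\mathit{BLOCK}}\mathbf{ResSV}_{\rm poly}\xrightarrow{\mathit{PHP}}\mathbf{ResSV}_w\longleftrightarrow\mathbf{ResS}
\end{array}
$$

*Figure 1. A one-way arrow points to a strictly weaker system and is labelled with the problem behind the separation. In the second row $w$ is any constant, and $\mathbf{ResSV}_{\rm poly}$ charges a proof its length plus its debt.*

Section 2 gives background and Section 3 defines our formulas. Section 4 introduces debt. Section 5 proves the hierarchy and Section 6 treats hard formulas. Section 7 discusses related work and Section 8 concludes.

## 2. Background

### 2.1 MaxSAT Problem

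A *clause* is a set of literals with no complementary pair, read as a disjunction. Its *width* is its number of literals, and $\Box$ is the empty clause. For a partial assignment $\alpha$, we write $\langle\alpha\rangle$ for the clause falsified exactly by the extensions of $\alpha$.

A *formula* is a multiset of weighted clauses $(C,q)$, where $q$ is a nonzero integer or $\infty$, with $\infty+q=\infty$. Clauses of weight 0 are discarded. A clause is *positive* or *negative* according to the sign of its weight. Input formulas have only positive clauses. A clause is *hard* if its weight is $\infty$ and *soft* otherwise, and a formula is hard or soft if all its clauses are.

The cost $\mathcal F(X)$ of an assignment $X$ is the total weight of the clauses that it falsifies, and $MaxSAT(\mathcal F)=\min_X\mathcal F(X)$.

### 2.2 MaxSAT Proof Systems

The system **ResSV** [13] has the following rules. Each replaces its antecedents by its consequents.

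| Rule | Antecedents | Consequents | Condition |
|---|---|---|---|
| merge | $(C,q),(C,q')$ | $(C,q+q')$ | |
| unmerge | $(C,q+q')$ | $(C,q),(C,q')$ | $q,q'>0$ |
| resolution | $(z\vee A,q),(\bar z\vee B,q)$ | $(A\vee B,q),(z\vee A\vee\bar B,q),(\bar z\vee B\vee\bar A,q)$ | $q>0$ |
| split | $(C,q)$ | $(C\vee z,q),(C\vee\bar z,q)$ | $q>0$ |
| virtual | none | $(C,q),(C,-q)$ | $0<q<\infty$ |

For $B=l_1\vee\dots\vee l_p$, the expression $D\vee\bar B$ stands for the $p$ clauses $D\vee l_1\vee\dots\vee l_{i-1}\vee\bar l_i$. Tautologies are discarded, and resolution keeps its antecedents when $q=\infty$. All rules preserve the cost of every assignment. **ResS** is the system without virtual.

A *proof* of length $S$ is a sequence $\mathcal F_0;\dots;\mathcal F_S$ in which each formula follows from the previous one by a rule. Its width is the largest width of its clauses. It is a *refutation* of $\mathcal F_0$ if $\mathcal F_S$ has only positive clauses and contains $\Box$. This is a 1-refutation in the terminology of [13]. Our soft formulas have optimum 1, so their refutations certify the optimum.

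One system *simulates* another if it matches the other's refutations in length, up to a polynomial in that length and the size of the formula. It is *stronger* if, in addition, the converse fails.

## 3. Path and Block Problems

### 3.1 The Path Problem

This problem asks for $w+1$ disjoint paths through a layered graph that has only $w$ exits. Let $n\ge2$ and $1\le w\le n$. Put $L=4n^5$, and let $N$ be the power of two with $n^{10}\le N<2n^{10}$.

The *nodes* are the pairs $(i,v)$ with $0\le i\le L$ and $0\le v<N$, and $i$ is the *layer*. The nodes $(0,0),\dots,(0,w)$ are the *sources*, and $(L,0),\dots,(L,w-1)$ are the *sinks*.

Each node has an activity bit $a_{i,v}$, a successor pointer $s_{i,v}$ if $i<L$, and a predecessor pointer $p_{i,v}$ if $i>0$. A pointer consists of $\log_2N$ variables. In layers $0$ and $L$ the activity bits are constants, equal to 1 exactly at the sources and sinks. A clause *mentions* a node if it contains one of that node's variables.

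The formula $\mathit{PATH}_{w,n}$ has the following clause, with weight 1, for all $i<L$, all $u,v,u'<N$ and all $e\in\{0,1\}$ with $(e,u')\ne(1,u)$:

$$\langle a_{i,u}=1,\ s_{i,u}=v,\ a_{i+1,v}=e,\ p_{i+1,v}=u'\rangle. \tag{1}$$

A true condition on a constant is omitted, and a clause with a false condition on a constant is absent.

Call an active node $(i,u)$ with $i<L$ *stuck* unless its successor is active and points back to it. Then $\mathit{PATH}_{w,n}(X)$ is the number of stuck nodes.

### 3.2 The Block Problem

Let $n\ge2$ and $m=8n$. Take disjoint sets $V_0,\dots,V_n$ with

$$|V_0|=2m+1,\qquad |V_i|=3m\quad(0<i<n),\qquad |V_n|=m.$$

For $1\le i\le n$, a *block of type $i$* consists of two elements of $V_{i-1}$ and one of $V_i$. The problem asks for a partition of all the elements into blocks.

Name the blocks by distinct strings of $b=O(\log n)$ bits, and give each element $u$ a string $y_u$ of $b$ variables. The hard formula $\mathit{BLOCK}_n$ has the clauses

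- (B1) $\langle y_u=\beta\rangle$, whenever $\beta$ does not name a block containing $u$;
- (B2) $\langle y_u=\beta,\ y_v=B\rangle$, for every block $B$, distinct $u,v\in B$, and string $\beta\neq B$.

Both $\mathit{PATH}_{w,n}$ and $\mathit{BLOCK}_n$ have size $n^{O(1)}$ and width $O(\log n)$.

### 3.3 Parity Versions

The formula $\mathcal F^\oplus$ replaces each variable $z$ of $\mathcal F$ by the parity $z'\oplus z''$ of two new variables. A clause $C$ becomes the set $C^\oplus$ of the $2^{|C|}$ clauses $\langle\alpha\rangle$, where $\alpha$ assigns both copies of each variable of $C$ and its parities falsify $C$. These clauses inherit the weight of $C$. Note that $\Box^\oplus=\{\Box\}$ and $MaxSAT(\mathcal F^\oplus)=MaxSAT(\mathcal F)$.

## 4. Proof Systems with Bounded Debt

**Definition 1.** The *debt* of a formula is the sum of $|q|$ over its negative clauses $(C,q)$. The debt of a proof is the largest debt of its formulas. $\mathbf{ResSV}_w$ is **ResSV** restricted to proofs of debt at most $w$.

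Thus $\mathbf{ResSV}_0=\mathbf{ResS}$. The definition limits neither the number of virtual steps nor the clauses that they introduce.

It is convenient to replace resolution by the inverse of split, which we call *join*. For $q>0$, it replaces $(C\vee z,q),(C\vee\bar z,q)$ by $(C,q)$. For finite $q$ this is a special case of resolution. A proof is *elementary* if it uses only merge, unmerge, virtual, split and join.

With $2^k-1$ splits we can *expand* $\langle\alpha\rangle$ on $k$ further variables, obtaining $\langle\alpha,\beta\rangle$ for every assignment $\beta$ to them. The reverse sequence of joins *contracts* these clauses.

*Restricting* an elementary proof by a partial assignment deletes its satisfied clauses and false literals. Each step becomes a step of the same kind or disappears. In particular, splits and joins on assigned variables disappear. Neither length nor debt increases.

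**Property 1.** *If a formula with $\nu$ variables has a **ResSV** refutation of length $S$ and debt $W$, then it has an elementary refutation of length $O(\nu S)$ and debt at most $W$ that uses only those variables.*

**Proof.** We decompose each resolution step as in [13]. First copy hard antecedents by unmerging. Then split $z\vee A$ successively on the literals of $B\setminus A$, split $\bar z\vee B$ on those of $A\setminus B$, and join $z\vee A\vee B$ with $\bar z\vee A\vee B$. If $A\vee B$ is a tautology, stop each sequence of splits at its first clashing literal and omit the join. No negative clause is affected.

Finally, set to 0 all variables foreign to the input formula. This leaves $O(\nu)$ steps for each original one. ∎

The next lemma is the standard parity substitution argument (see [2]), with the debt accounted for.

**Lemma 1.**

*(a) Suppose $\mathcal F$ has an elementary refutation of length $T$, width $k$ and debt $W$, whose joins have finite weight and whose virtual steps introduce only $\Box$. Then $\mathcal F^\oplus$ has a **ResSV** refutation of length $O(2^kT)$ and debt $W$.*

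*(b) Let $n\ge3$ and let $\mathcal F$ have width at most $3n$. If $\mathcal F^\oplus$ has an elementary refutation of length $T\le2^n$ and debt $W$, then $\mathcal F$ has one of length at most $T$, debt at most $W$ and width at most $3n$.*

**Proof.** (a) Replace each clause $C$ by $C^\oplus$. A split on $z$ becomes the expansion of every member of $C^\oplus$ on $z',z''$, and a join becomes the reverse. Merges and unmerges are done for each member. The only negative clauses are copies of $\Box$, so the debt is unchanged.

(b) Set any foreign variables to 0. Independently for each $z$, choose one of $z',z''$ at random and give it a random value. This turns $\mathcal F^\oplus$ into $\mathcal F$, up to renaming and negating variables.

A clause containing copies of more than $3n$ original variables remains unsatisfied with probability at most $(3/4)^{3n+1}$. The refutation creates at most $2^{n+1}$ clauses, and $2^{n+1}(3/4)^{3n+1}<1$. So some restriction deletes all such clauses. ∎

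## 5. The Debt Hierarchy

In this section $n$ is sufficiently large, and all implicit constants are independent of $w$.

### 5.1 Refutations of Debt $w$

**Property 2.** *$\mathit{PATH}^\oplus_{w,n}$ has a **ResSV** refutation of length $n^{O(1)}$ whose only virtual step introduces $(\Box,w),(\Box,-w)$.*

**Proof.** We first refute $\mathit{PATH}_{w,n}$. Let $\mathcal A_i$ be the multiset of the clauses $(\langle a_{i,v}=1\rangle,1)$ for $v<N$. By our convention on constants, $\mathcal A_L$ consists of $w$ copies of $(\Box,1)$ and $\mathcal A_0$ of $w+1$ copies.

Obtain $\mathcal A_L$ by the virtual step and unmerges. Then, for $i=L-1,\dots,0$, derive $\mathcal A_i$ from $\mathcal A_{i+1}$ as follows. Expand each $\langle a_{i+1,v}=1\rangle$ on $p_{i+1,v}$. For each $u$, expand the resulting clause with $p_{i+1,v}=u$ on $a_{i,u}$ and $s_{i,u}$. This supplies the clauses (1) with $(e,u')=(1,u)$, which are exactly the ones that the formula lacks.

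For each $u,v$ we can now contract on $a_{i+1,v}$ and $p_{i+1,v}$. Contracting next on $s_{i,u}$ gives $\langle a_{i,u}=1\rangle$. Constant bits are skipped in all expansions and contractions.

At the end, $w$ members of $\mathcal A_0$ cancel $(\Box,-w)$ and one remains. The length is polynomial and the width is at most $2\log_2N+2$, so the construction of Lemma 1(a) gives the result. ∎

### 5.2 Refutations of Debt $w-1$

We evaluate a refutation on a random assignment that describes $w+1$ paths, one of which gets stuck. We count the weight of the falsified clauses that do not mention the second half of the stuck path. This count starts at 0 and ends at 1 or more.

When the debt is less than $w$, the count can be predicted from short pieces of the paths next to the sources and sinks. A binary search then finds a step at which the count changes. That step reveals a node in the second half of the stuck path, although the pieces inspected say almost nothing about that half.

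**Admissible formulas.** A formula $\mathcal G$ is *admissible* if it has the same cost function as $\mathit{PATH}_{w,n}$, debt at most $w-1$ and width at most $3n$. Since weights are integers, $\mathcal G$ has at most $w-1$ negative clauses, and

$$\text{every }X\text{ falsifies at most }\mathit{PATH}_{w,n}(X)+w-1\text{ positive clauses of }\mathcal G. \tag{2}$$

**Routings.** A *path* has one node in each of some consecutive layers. A *path system* is a set of disjoint paths whose nodes in layer 0 are exactly the sources and whose nodes in layer $L$ are exactly the sinks.

A path system defines an assignment. Nodes on the paths are active and point to their neighbours on the path, where these exist. All other variables are 0. A node can be stuck only if it is the last node of a path that ends before layer $L$.

A *routing* $\pi$ consists of an injection $\pi_i:\{0,\dots,w\}\to\{0,\dots,N-1\}$ for each $0<i<L$. Its path $j$ is

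$$(0,j),\ (1,\pi_1(j)),\ \dots,\ (L-1,\pi_{L-1}(j)),$$

followed by $(L,j)$ if $j<w$. These paths form a path system, whose assignment $X_\pi$ has cost at most 1. The *tail* of $\pi$ is the part of path $w$ in layers $L/2,\dots,L-1$.

A clause of $\mathcal G$ is *counted* for $\pi$ if $X_\pi$ falsifies it and it mentions no node of the tail. Let $\mathrm{cnt}(\mathcal G,\pi)$ be the total signed weight of the counted clauses. If $\mathcal G$ is admissible, then by (2) fewer than $2w$ clauses are counted, and they mention at most $6wn$ nodes.

**Views.** From now on $\pi$ is uniformly random. For $0\le c\le L/4$, its *view of depth $c$* consists of $c$ and the values $\pi_i(j)$ such that either $i\le c$, or $i\ge L-c$ and $j<w$.

The nodes $(i,\pi_i(j))$ that the view does not list are *hidden*. Every tail node is hidden, and every hidden node outside layers $c+1,\dots,L-c-1$ is in the tail. Conditioned on a view,

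$$\text{each fixed node is hidden with probability at most }\frac{w+1}{N-w}=O(n^{-9}). \tag{3}$$

For $c\geq1$, nodes in layers $c$, $c+1$, $L-c-1$ and $L-c$ are *border* nodes. Nodes in layers $c+2,\dots,L-c-2$ are *inner*, and all the others are *outer*.

The view gives values to the variables of outer nodes. Nodes on its path pieces, including sources and sinks, get the values that these pieces determine, and all other nodes get 0. These values agree with $X_\pi$ on every outer node that is not in the tail.

**Lemma 2.** *Let $\mathcal G$ be admissible, and condition on a view of depth $c\ge1$. The probability that some positive counted clause mentions a hidden node but no border node is $O(n^{-2})$.*

**Proof.** A *crossing* is a path on layers $c+1,\dots,L-c-1$. A clause *meets* a crossing if it mentions one of its nodes. A family $Y$ of disjoint crossings gives values to the variables of inner nodes in the same way as a path system.

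Let $\mathcal C$ be the multiset of positive clauses of $\mathcal G$ that mention no border node and whose literals on outer nodes are all false under the view. Say that $Y$ *fires* $C\in\mathcal C$ if it falsifies all literals of $C$ on inner nodes. We use two facts.

1. Adding or removing crossings that $C$ does not meet has no effect on whether $C$ is fired.
2. A family of $k\ge w+1$ disjoint crossings fires at most $k-1$ clauses.

The first is immediate. For the second, attach $w+1$ of the crossings to the view's pieces from the sources, and attach $w$ of these to its pieces into the sinks. With the remaining crossings, this is a path system in which $k-w$ paths end before layer $L$. Its assignment has cost at most $k-w$ and falsifies every fired clause. By (2), there are at most $(k-w)+(w-1)=k-1$ such clauses.

Let $Z$ be the family of the $w+1$ crossings of $\pi$. Given the view, $Z$ is generated by an independent uniform injection in each layer. A clause as in the statement avoids the tail. It therefore belongs to $\mathcal C$, is fired by $Z$, and meets a crossing of $Z$. We bound separately the probabilities of two cases.

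*Case 1: $Z$ fires a clause that meets at least two of its crossings.* Extend $Z$ to a family $Y$ of $k=n^4$ disjoint crossings, by extending every injection uniformly at random.

When the case occurs, fix one such clause $C$, as a function of $Z$. A node outside $Z$ lies on a new crossing with probability at most $k/N$, so $C$ meets a new crossing with probability at most $3nk/N$. If it does not, then fact 1 gives the following event $E$: the family $Y$ fires a clause that meets at least two crossings of $Y$, and all the crossings it meets are in $Z$.

Given the set $Y$, the family $Z$ is a uniform subset of size $w+1$. By fact 2, $Y$ fires at most $k-1$ clauses. Hence

$$\Pr[E]\le(k-1)\,\frac{(w+1)w}{k(k-1)}.$$

So Case 1 has probability at most $w(w+1)/k+3nk/N=O(n^{-2})$.

*Case 2: $Z$ fires a clause that meets exactly one of its crossings.* Call a crossing $\gamma$ *marked* if $\{\gamma\}$ fires a clause that meets $\gamma$, and fix one such clause $C_\gamma$. Let $\delta$ be the fraction of all crossings that are marked. By fact 1, Case 2 implies that $Z$ contains a marked crossing, so its probability is at most $(w+1)\delta$.

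Suppose $\delta>0$, and choose marked crossings $\gamma_0,\dots,\gamma_w$ independently and uniformly. Each contains any given node with probability at most $1/(\delta N)$. So for $j\neq j'$, the probability that $\gamma_{j'}$ intersects $\gamma_j$ or is met by $C_{\gamma_j}$ is at most $(L+3n)/(\delta N)$.

If none of these $w(w+1)$ events occurs, then the crossings are disjoint, and by fact 1 they fire all of $C_{\gamma_0},\dots,C_{\gamma_w}$. These clauses are distinct, since each meets its own crossing and no other. This contradicts fact 2 with $k=w+1$.

Thus one of the events always occurs, and the union bound gives $\delta\le w(w+1)(L+3n)/N=O(n^{-3})$. So Case 2 also has probability $O(n^{-2})$. ∎

Define the *prediction* for $\mathcal G$ from a view as the most likely value of $\mathrm{cnt}(\mathcal G,\pi)$ given that view, taking the least value in case of a tie.

**Lemma 3.** *Let $\mathcal G$ be admissible and $1\le r\le n$. Condition on a view of depth at most $(r-1)n^4$, and choose $c$ uniformly from $\{(r-1)n^4+1,\dots,rn^4\}$, independently of $\pi$. The prediction for $\mathcal G$ from the view of depth $c$ is wrong with probability $O(n^{-2})$.*

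**Proof.** Call $(\pi,c)$ *good* if no counted clause mentions a border node or a hidden node.

For fixed $\pi$, the counted clauses mention at most $6wn$ nodes, and each node is a border node for at most two values of $c$. So they mention a border node with probability at most $12wn/n^4=O(n^{-2})$. The negative clauses of $\mathcal G$ mention at most $3wn$ fixed nodes, so by (3) they mention a hidden node with probability $O(n^{-7})$. With Lemma 2, this shows that $(\pi,c)$ is good with probability $1-O(n^{-2})$.

Given the view of depth $c$, draw a second routing $\pi'$ with that view, uniformly and independently of $\pi$. Then $(\pi',c)$ has the same distribution as $(\pi,c)$. By (3), the probability that a clause counted for one routing mentions a hidden node of the other is $O(n^{-7})$.

Suppose this does not happen and both pairs are good. The assignments $X_\pi$ and $X_{\pi'}$ agree on every node that is not a border node and is hidden in neither routing. Both tails consist of hidden nodes. So the same clauses are counted for $\pi$ and for $\pi'$, and the two counts are equal.

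The counts therefore agree with probability $1-O(n^{-2})$. If $P_a$ is the probability of count $a$ given the view of depth $c$, the probability that they agree is $\mathbb E\sum_aP_a^2\le\mathbb E\max_aP_a$. The right side is the probability that the prediction is correct. ∎

**Property 3.** *$\mathit{PATH}_{w,n}$ has no elementary refutation of debt at most $w-1$, width at most $3n$ and length at most $2^n$.*

**Proof.** Suppose it has one. Repeat its last formula to obtain a sequence $\mathcal F_0;\dots;\mathcal F_{2^n}$. All these formulas are admissible.

For every $\pi$ we have $\mathrm{cnt}(\mathcal F_0,\pi)=0$, because a falsified input clause mentions the stuck node, which is in the tail. We also have $\mathrm{cnt}(\mathcal F_{2^n},\pi)\ge1$, because the last formula contains $\Box$ and has no negative clause.

Choose $\pi$ and depths $c_1,\dots,c_n$ independently, with $c_r$ as in Lemma 3, and put $c_0=0$. Start from the interval $[0,2^n]$. In round $r$, let $t$ be the midpoint of the current interval, and take the prediction for $\mathcal F_t$ from the view of depth $c_r$. If it is at least 1, make $t$ the right endpoint. Otherwise make $t$ the left endpoint.

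The midpoint in round $r$ is determined by $c_1,\dots,c_{r-1}$ and the view of depth $c_{r-1}$. So Lemma 3 applies in each round, and all $n$ predictions are correct with probability $1-O(1/n)$. In that event the final interval $[t,t+1]$ satisfies

$$\mathrm{cnt}(\mathcal F_t,\pi)\le0<\mathrm{cnt}(\mathcal F_{t+1},\pi).$$

Merge, unmerge and virtual preserve the count, since they preserve the total weight of each clause. A split or join on a variable $z$ that does not belong to a tail node also preserves it. Indeed, exactly one of $C\vee z$ and $C\vee\bar z$ is counted when $C$ is, and neither is counted otherwise.

Hence, with probability $1-O(1/n)$, the step $\mathcal F_t;\mathcal F_{t+1}$ is a split or join on a variable of a tail node. But this step is determined by the depths and the view of depth $c_n\le L/4$. By (3), that event has probability $O(n^{-9})$, a contradiction. ∎

### 5.3 The Separation

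**Theorem 1.** *There is a constant $K$ such that, for all sufficiently large $n$ and all $1\le w\le n$, the formula $\mathit{PATH}^\oplus_{w,n}$ has unit weights, size at most $n^K$ and optimum 1, and*

1. *it has a $\mathbf{ResSV}_w$ refutation of length at most $n^K$ with a single virtual step;*
2. *all its $\mathbf{ResSV}_{w-1}$ refutations have length at least $2^n/n^K$.*

*Hence, for every $w\ge1$, $\mathbf{ResSV}_w$ is stronger than $\mathbf{ResSV}_{w-1}$ on soft formulas.*

**Proof.** Part 1 is Property 2. It shows that the optimum is at least 1, and any routing shows that it is at most 1.

For part 2, Property 1 turns a refutation of length $S$ and debt at most $w-1$ into an elementary one of length $n^{O(1)}S$. By Lemma 1(b) and Property 3, this length exceeds $2^n$. ∎

## 6. Debt and Circular Proofs

On hard formulas, **ResS** is equivalent to ordinary resolution and **ResSV** is equivalent to circular resolution [13]. We now study how much debt it takes to get from one to the other.

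### 6.1 Constant Debt

**Theorem 2.** *If a formula with $M$ clauses and $\nu$ variables has a **ResSV** refutation of length $S$ and debt $W$, then its clauses have an ordinary resolution refutation of length $(M+\nu+S)^{O(W+1)}$. In particular, for every fixed $w$, $\mathbf{ResSV}_w$ and resolution simulate each other on hard formulas.*

**Proof.** Take an elementary refutation of length $T=O(\nu S)$ from Property 1. We allow weakening in ordinary resolution, since it can be eliminated at no cost.

In each formula $\mathcal G$ of the refutation, give every clause $(C,q)$ a set of $|q|$ *tokens*, infinitely many if it is hard. Add $W-\mathrm{debt}(\mathcal G)$ *spare* tokens.

A *selection* consists of $W+1$ distinct tokens, together with a literal of $C$ for each selected token of a negative clause $C$. Its *disjunction* is formed from the positive clauses with a selected token and the negations of the chosen literals.

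We derive, by induction along the refutation, every such disjunction $D$ that is not a tautology. Initially there are only $W$ spare tokens, so $D$ is a weakening of an input clause. Now consider a step and a selection made after it.

- *Unmerge, or merge of weights with the same sign.* Tokens are only regrouped, so $D$ has already been derived.
- *Split or virtual.* Selecting tokens from both consequents gives a tautology. Otherwise, replace the selected tokens of the consequent by tokens of the antecedent (for split) or by the spare tokens that the step used up (for virtual). Then $D$ is a weakening of the resulting disjunction.
- *Join.* If tokens of the consequent $C$ are selected, replace them by tokens of $C\vee z$, or by tokens of $C\vee\bar z$. This gives $D\vee z$ and $D\vee\bar z$. Either one of these equals $D$, or they resolve to $D$.
- *Merge of $(C,q)$ and $(C,-q')$ with $q,q'>0$.* The step removes $\min(q,q')$ tokens of each sign and creates that many spare tokens. If new spare tokens are selected, replace them by removed positive tokens, or by removed negative tokens with one common literal. This gives $D\vee C$, and $D\vee\bar l$ for each $l\in C$. If some $\bar l$ is in $D$, we already have $D$. Otherwise resolve away the literals of $C\setminus D$ one at a time.

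In the last two cases, a selection with no new token was already available before the step.

In the last formula, the $W$ spare tokens and one token of $\Box$ have disjunction $\Box$. Over the whole refutation there are at most $(M+2T+2\nu+1)^{W+1}$ different disjunctions. Each is derived once, in at most $\nu+1$ steps.

Conversely, on a hard formula an ordinary resolution refutation can be carried out with debt 0. ∎

The pigeonhole formula $\mathit{PHP}$ with $m$ holes needs resolution length $2^{\Omega(m)}$ [12]. By Theorem 2, its polynomial length refutations need debt $\Omega(m/\log m)$, and the one in [13] has debt $m^2+m$. This justifies the $\mathit{PHP}$ arrow in Figure 1.

### 6.2 Exponential Debt

**Property 4.** *$\mathit{BLOCK}^\oplus_n$ has a **ResSV** refutation of length $n^{O(1)}$ and debt $O(n2^n)$.*

**Proof.** We first refute $\mathit{BLOCK}_n$. Give $u\in V_i$ the mass $\lambda(u)=2^i$. Call $u$ a *pigeon* if $i$ is even and a *hole* if $i$ is odd. In every block, the pigeons and the holes have the same total mass. On the other hand, $\sum_i(-2)^i|V_i|=1$. So if the holes have total mass $H=O(n2^n)$, the pigeons have total mass $H+1$.

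Introduce $(\Box,H),(\Box,-H)$. For each hole $u$, unmerge $(\Box,\lambda(u))$ and expand it on $y_u$. This gives $(\langle y_u=B\rangle,\lambda(u))$ for every block $B\ni u$.

For distinct $u,v\in B$, any finite weight $q$ can be moved from $\langle y_u=B\rangle$ to $\langle y_v=B\rangle$. To do so, expand on $y_v$ to get $\langle y_u=B,y_v=B\rangle$, unmerge weight $q$ from the clauses (B2) for $u,v,B$, and contract on $y_u$.

Since each block is balanced, such moves give $(\langle y_v=B\rangle,\lambda(v))$ for every pigeon $v$ and every block $B\ni v$. Unmerging the same weight from the clauses (B1) and contracting on $y_v$ gives $(\Box,\lambda(v))$. Merging all these clauses with $(\Box,-H)$ leaves $(\Box,1)$.

The length is polynomial and the width is $2b=O(\log n)$, so Lemma 1(a) applies. ∎

The lower bound rests on the fact that the counting equations for a partition are almost solvable over the reals. Put $\varepsilon=2^{-n}$, $\mu_0=\mu_{n+1}=0$, and $\mu_i=m-(-1/2)^i$ for $1\le i\le n$. Think of $\mu_i$ as the number of blocks of type $i$. Then

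$$\mu_i+2\mu_{i+1}=|V_i|\quad(0\le i<n),\qquad \bigl|\mu_n+2\mu_{n+1}-|V_n|\bigr|=\varepsilon. \tag{4}$$

**Lemma 4.** *For $n\ge5$, there is a function $\varphi$ from the clauses of width at most $3n$ to $[0,2]$ such that $\varphi(\Box)=1$, $\varphi$ vanishes on the clauses of $\mathit{BLOCK}_n$ in its domain, and*

$$(1-\varepsilon)\varphi(C)\le\varphi(C\vee z)+\varphi(C\vee\bar z)\le(1+\varepsilon)\varphi(C) \tag{5}$$

*whenever $|C|<3n$ and the variable $z$ does not occur in $C$.*

**Proof.** A *packing* $\rho$ is a set of at most $3n$ disjoint blocks. Let $e_i$ be its number of blocks of type $i$, with $e_0=e_{n+1}=0$. It covers $k_i=e_i+2e_{i+1}$ elements of $V_i$ and leaves $f_i=|V_i|-k_i\ge2$ uncovered. Writing $(x)_e=x(x-1)\cdots(x-e+1)$, define

$$\Phi(\rho)=\frac{\prod_{i=1}^n2^{e_i}(\mu_i)_{e_i}}{\prod_{i=0}^n(|V_i|)_{k_i}}>0.$$

Adding a block of type $i$ multiplies $\Phi$ by $2(\mu_i-e_i)/\bigl(f_{i-1}(f_{i-1}-1)f_i\bigr)$.

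Suppose $|\rho|<3n$ and $u\in V_i$ is uncovered. Among the blocks that contain $u$ and are disjoint from $\rho$, there are $\binom{f_{i-1}}2$ of type $i$ (if $i>0$) and $(f_i-1)f_{i+1}$ of type $i+1$ (if $i<n$). Summing over them and using (4),

$$\sum_B\frac{\Phi(\rho\cup\{B\})}{\Phi(\rho)}=\frac{\mu_i+2\mu_{i+1}-k_i}{f_i}\in[1-\varepsilon,1+\varepsilon]. \tag{6}$$

For a set $U$ of at most $3n$ elements, let $\mathcal R(U)$ be the set of packings that cover $U$ and in which every block meets $U$. Such a packing assigns to each $y_u$, $u\in U$, the name of the block containing $u$. If $U$ is the set of elements whose variables occur in $C$, let $\varphi(C)$ be the sum of $\Phi(\rho)$ over the $\rho\in\mathcal R(U)$ that falsify $C$. Then $\varphi(\Box)=1$, and no packing falsifies a clause (B1) or (B2).

Let $|U|<3n$ and let $u$ be any element. Each packing in $\mathcal R(U\cup\{u\})$ extends a unique $\rho\in\mathcal R(U)$, formed by its blocks that meet $U$. If $\rho$ covers $u$, its only extension is $\rho$ itself. Otherwise its extensions are those in (6). In both cases their $\Phi$-values sum to between $(1-\varepsilon)\Phi(\rho)$ and $(1+\varepsilon)\Phi(\rho)$.

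Taking $u$ to be the element to which $z$ belongs gives (5). Repeated use of (5) gives $\varphi(C)\le(1+\varepsilon)^{3n}\le2$. ∎

**Theorem 3.** *The hard formula $\mathit{BLOCK}_n^\oplus$ has size $n^{O(1)}$ and a **ResSV** refutation of length $n^{O(1)}$ and debt $O(n2^n)$. For sufficiently large $n$, every **ResSV** refutation of it with length $S$ and debt $W$ satisfies $S(W+1)\ge2^n/n^{O(1)}$.*

**Proof.** The upper bound is Property 4. For the lower bound, Property 1 gives an elementary refutation of length $T\le n^{O(1)}S$. We may assume $T\le2^n$, since otherwise we are done. By Lemma 1(b), $\mathit{BLOCK}_n$ has an elementary refutation $\mathcal F_0;\mathcal F_1;\dots$ of length at most $T$, debt at most $W$ and width at most $3n$.

By (5) and induction, every hard clause of this refutation has $\varphi=0$. With the convention $\infty\cdot0=0$, put

$$\Psi_t=2W+\sum_{(C,q)\in\mathcal F_t}q\,\varphi(C).$$

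Initially $\Psi_0=2W$, and the last value is at least $2W+1$. The negative clauses contribute at least $-2W$ to the sum, so the positive clauses contribute at most $\Psi_t$.

Merge, unmerge and virtual leave $\Psi_t$ unchanged. A split or join has positive antecedents, and by (5) it multiplies their contribution by at most $1/(1-\varepsilon)\le1+2\varepsilon$. Hence $\Psi_{t+1}\le(1+2\varepsilon)\Psi_t$, and

$$2W+1\le2W\exp(2\varepsilon T).$$

This forces $W\geq1$ and $2\varepsilon T\ge\ln\bigl(1+\frac1{2W}\bigr)\ge\frac1{2W+1}$. Thus $T(2W+1)\ge2^{n-1}$. ∎

## 7. Related Work

We discuss the closest work roughly in order of appearance.

### 7.1 Lower Bound Tools

Several of our ingredients are known. Binary search along a proof is familiar from prover–adversary games [14]. Parity substitution followed by a random restriction is standard [2]. The falling factorials with fractional arguments in Lemma 4 follow Grigoriev's knapsack lower bound [11]. The path problem is a variant, with several sources and sinks, of the sink-of-potential-line principle [10, 9].

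### 7.2 Circular Proofs and Negative Weights

Atserias and Lauria [1] introduced circular resolution and proved it equivalent to Sherali–Adams. Its equivalence with resolution over signed weights is due to Larrosa and Rollon [13] and, independently, to Bonet and Levy [5]. Bonacina, Bonet and Levy [4] showed that these equivalences also hold between the versions with unary weights. To our knowledge, the amount of negative weight has not previously been studied as a resource.

### 7.3 SubCubeSums

Filmus, Mahajan, Sood and Vinyals [7] study **ResS** with unit weights under the name MaxResW. It is simulated by resolution and by SubCubeSums, in which a refutation of $\mathcal F$ is a unit-weight formula $\mathcal G$ with $\mathcal F(X)=1+\mathcal G(X)$ for all $X$. Fleming, Göös, Grosser and Robere [8] gave formulas that are easy for resolution but need large degree in SubCubeSums.

The formula $\mathit{PATH}^\oplus_{1,n}$ is easy for both systems. The last formula in Property 2 provides $\mathcal G$, and Theorem 2 provides a polynomial resolution refutation. Yet by Theorem 1 it is exponentially hard for MaxResW.

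### 7.4 Reversible Resolution and Unary Coefficients

Göös et al. [9] study reversible resolution, which may start with any number of copies of each input clause. They prove that it is the intersection of resolution and unary Sherali–Adams, when complexity is measured by width plus the logarithm of size. The example above shows that the analogous statement for MaxResW, resolution and SubCubeSums is false.

They also prove that Sherali–Adams is stronger than its unary version. Their formulas are easy for resolution, so as hard formulas they have short refutations of debt 0. Theorem 3 gives a separation from a larger class of proofs, since polynomial debt accommodates both resolution and all proofs with unary weights.

The counting in Property 4 is a weighted pigeonhole argument, of the kind that Bonacina and Bonet [3] relate to Sherali–Adams. For Nullstellensatz, a separation of unary from binary coefficients by Cavalar, Göös, Riazanov, Sofronova and Sokolov is reported in [6].

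## 8. Conclusions and Future Work

With integer weights, the separation between **ResS** and **ResSV** divides into infinitely many exponential separations on soft formulas, one for each unit of debt. On hard formulas, constant debt gives only the power of resolution, and the full power of circular proofs requires exponential debt.

Two questions remain open. The first is whether consecutive debts can be separated on hard formulas when the debt grows with the formula. Our argument does not show this, because (2) relies on unit weights. The second is whether the lower bounds, which are $2^{M^{\Omega(1)}}$ for formulas of size $M$, can be raised to $2^{\Omega(M)}$.
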